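# When linear programming solves a random interval auction

Claude

*Autonomous unpublished manuscript*

In an interval auction bidders bid for intervals of linearly ordered assets, and every bidder obtains at most one interval. Van Hoesel and Müller observed that the linear programming relaxation solved nearly all of their random instances. We explain this in a model with $n$ bidders and a Poisson number of bids of mean $N$. Intervals are uniformly random on a continuous scale, owners are uniformly random, and prices are independent and exponential. As $n\to\infty$, the relaxation has an integral optimum with probability tending to 1 if and only if $N=o(n^2)$. If $N\to\infty$ and $N=o(n^2)$, it fails with probability asymptotic to $3\sqrt{\pi N}/(16n)$. If $N/n^2$ tends to a sufficiently small constant, we find the limiting probability in closed form. The proofs rest on an exact solution of the model without bidder constraints.

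**Keywords:** combinatorial auctions, interval auctions, linear programming relaxation, probabilistic analysis

**AMS subject classification:** 90C27, 60C05, 91B26

## 1. Introduction

Many electronic markets sell assets that lie on a line, such as time slots or frequencies. If bids are for intervals, the best assignment can be found by dynamic programming. The problem becomes NP-hard once a bidder may submit several bids of which only one can be accepted.

Our starting point is a table in the paper of van Hoesel and Müller [11]. They solved twelve random interval auctions, with up to 40 bidders and 600 bids, by branch and bound. Nine needed no node at all, and the others needed at most three. We ask how many bids a market can receive before linear programming stops solving it.

In the model of section 2, with exponential prices, the answer is of the order of the square of the number of bidders. Let $p(n,N)$ be the probability that the relaxation has an integral optimum, and let $n\to\infty$. We prove the following.

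- If $N\to\infty$ and $N=o(n^2)$, then $1-p(n,N)\sim 3\sqrt{\pi N}/(16n)$.
- If $N/n^2\to\alpha\in(0,\alpha_0)$, where $\alpha_0$ is a small constant that we do not compute, then
$$p(n,N)\to\sqrt{\frac{1-2q}{1-q/2}},\qquad q=1-\frac{\kappa}{e^\kappa-1},\qquad \kappa(1-e^{-\kappa})=\frac{\pi\alpha}{4}.$$
- If $N\ge\varepsilon n^2$ for a fixed $\varepsilon>0$, then $p(n,N)$ stays bounded away from 1.

That $N=o(n^2)$ suffices for $p(n,N)\to1$ is proved for every price distribution with an exponentially bounded tail. Bidder constraints are far from idle in this range. Without them about $\sqrt{\pi N}/2$ bids win, so some bidder is likely to win twice as soon as $N\gg n$.

## 2. Random interval auctions

The assets are the points of a scale $[0,L]$. A bid $b$ consists of an open interval $I_b$, a price $v_b>0$ and an owner. The number of bids is Poisson with mean $N$. The two ends of each interval are uniform on the scale, and the owner is uniform among the $n$ bidders. Prices are exponential with mean 1 unless stated otherwise. All these choices are independent.

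We take
$$L=\sqrt{2N},\qquad \beta=L/n,$$
so that the intervals $(s,t)$ form a Poisson process of intensity 1 on $\{0<s<t<L\}$. The relaxation of the formulation in [11] is

$$\max\sum_b v_bx_b\quad\text{subject to } x\ge0 \text{ and}$$
$$\sum_{b:\,y\in I_b}x_b\le1\quad\text{for every asset }y,\tag{1}$$
$$\sum_{b\text{ owned by }i}x_b\le1\quad\text{for every bidder }i.\tag{2}$$

Integral solutions are *packings*. The auction is *tight* if some packing is optimal for the relaxation. For an auction that is not tight, take two disjoint bids of one bidder and a bid of another bidder that overlaps both, all at price 1. The best packing has value 1, while $x\equiv1/2$ has value $3/2$.

We often use the Mecke formula [13]. It says that the expectation of a sum over $k$-tuples of distinct points of a Poisson process is obtained by adding $k$ points to the process, taking expectations, and integrating over these points against the intensity. The letters $c,C$ denote positive constants that may change from line to line.

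The paper is organized as follows. After reviewing related work we solve the model without the constraints (2). We then treat auctions whose bids form a tree or a single cycle, and show that a random auction splits into small pieces. The three results above follow in turn. We finish with a comparison to the computations in [11].

## 3. Packing problems in random interval auctions

### 3.1. Related work

Rothkopf et al. [14] solved interval auctions without the constraints (2). With them one obtains the job interval selection problem. Spieksma [15] showed that it is MAX SNP-hard and that its relaxation can be off by a factor approaching 2. By Bikhchandani and Mamer [3], tightness is equivalent to the existence of market clearing prices for individual assets, so our results also give the probability that such prices exist.

Justicz et al. [12] showed that the largest disjoint subfamily of $N$ random intervals has about $2\sqrt{N/\pi}$ members. Coffman et al. [5] studied the case where an interval is worth its length. Foss et al. [8] used regeneration points for weighted paths on a line, and our cuts in section 3.4 are of this kind. None of these models has bidder constraints. Galla et al. [9] analysed auctions with unordered random bundles by the non-rigorous cavity method, and Dey et al. [6] analysed branch and bound for random programs with a fixed number of constraints. We know of no earlier result on the probability that a random interval auction is tight.

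We borrow several tools. The process $Z$ below is the Rayleigh process of Evans et al. [7]. Lemma 1 is a standard gluing argument, cf. [4]. The device of stopping a growth process at an intermediate size is due to Aizenman and Lebowitz [1]. The recursion in section 3.6 follows the objective method [2], in which exponential weights were exploited by Gamarnik et al. [10].

### 3.2. The case without bidder constraints

In this subsection we drop (2). Let $M(s,t)$ be the best value of a packing inside $[s,t]$. Write $M(t)=M(0,t)$, let $Q(t)$ be the packing that attains it, and put
$$Z(t)=\int_0^t e^{M(s)-M(t)}\,ds .$$

A bid $(s,r)$ is a *record* if it raises $M$ at $r$, that is, if its price exceeds $M(r-)-M(s)$. Exponential prices are memoryless. Hence records arrive at rate $Z(r-)$ and raise $M$ by independent exponential amounts. Given the path of $M$, their left ends are independent, with density proportional to $e^{M(s)}$ on $(0,r)$.

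It follows that $Z$ grows at unit speed and, at rate $Z$, jumps to a uniform point of $(0,Z)$. Such a process can be realized as follows. Take a Poisson process of intensity 1 on $\{0<y<r\}$, and let $t-Z(t)$ be the largest $y$ among the points with $r\le t$, or 0 if there is none. In particular
$$\Pr(Z(t)>z)=e^{-z^2/2}\qquad(0\le z<t).\tag{3}$$

**Theorem 1.** Consider exactly $N\ge1$ random bids with exponential prices and no bidder constraints. Put $a_N=4^N/\binom{2N}{N}$. The optimal packing has expected value $a_N-1$ and expected cardinality $a_N/2$.

*Proof.* In the Poisson model, (3) gives
$$\mathbb EM(L)=\int_0^L\mathbb EZ(t)\,dt=L\int_0^Le^{-z^2/2}dz-1+e^{-L^2/2}.$$
With $x=L^2/2$ this reads $e^x(\mathbb EM(L)+1)=\sum_{N\ge0}(2x)^N/(2N-1)!!$. The coefficient of $x^N/N!$ is $a_N$, which proves the first claim.

Let $\varphi_b\ge0$ be the price above which $b$ wins, given the other bids. The probability that $b$ wins and its expected contribution $\mathbb E(v_b-\varphi_b)^+$ both equal $\mathbb Ee^{-\varphi_b}$. So the expected cardinality is $N(a_N-a_{N-1})=a_N/2$. $\square$

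We also need to know how the optimum changes when a price crosses its threshold. Fix the intervals and two packings $P\ne P'$. Let $\tau(P,P')$ be the integral of $\exp(-\sum_bv_b)$ over the price vectors $v\ge0$ for which $P$ and $P'$ are the only optimal packings. The integration is over all coordinates except one from $P\triangle P'$. The tie equation has coefficients $\pm1$ on $P\triangle P'$, so it does not matter which one is left out. Leaving out $b$ gives, for any function $F$,
$$\sum_{P\ni b,\ P'\not\ni b}\tau(P,P')F(P,P')=\mathbb E\big[e^{-\varphi_b}F(P_b,P'_b)\big],\tag{4}$$
where $P_b$ and $P'_b$ are the best packings with and without $b$.

Write $k=|P\setminus P'|$ and $k'=|P'\setminus P|$. Let $W(L)$, $D^+(L)$ and $D^-(L)$ be the expected sums of $\tau(P,P')$ over unordered pairs, with respective weights
$$k+k',\qquad k(k-1)+k'(k'-1),\qquad 2kk'.$$
Thus $D^+$ counts ordered pairs of bids on the same side of a tie, and $D^-$ counts those on opposite sides. By (4) and the Mecke formula, $W(L)=\iint\mathbb Ee^{-\varphi_{(s,t)}}\,ds\,dt$ is the expected number of winners.

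**Theorem 2.** Let $\nu=\sqrt{\pi/8}$. For exponential prices and $L\to\infty$,
$$W(L)\sim\nu L,\qquad D^+(L)\sim\tfrac34\nu L,\qquad D^-(L)\sim\tfrac54\nu L .$$

*Proof.* Charge each tie to the bid $b=(s,t)$ of $P\triangle P'$ with the largest right end, and let $P$ be the side containing $b$. In (4), the bid $b$ has this property exactly when no bid of $P'_b$ covers $t$. In that case $\varphi_b=M(t)-M(s)$, and
$$k=1+|Q(s)\setminus Q(t)|,\qquad k'=|Q(t)\setminus Q(s)|.$$

Condition on the bids that do not cover $t$. The number of bids covering $t$ that would improve on $M(t)+M(t,L)$ is Poisson with mean $Z(t)\tilde Z$, where
$$\tilde Z=\int_t^Le^{M(t',L)-M(t,L)}dt'$$
is an independent copy of $Z(L-t)$. By (4) and the Mecke formula, the expected sum of $\tau f(k,k')$ is therefore
$$\int_0^L\mathbb E\big[Z(t)e^{-Z(t)\tilde Z}f(k,k')\big]\,dt,\tag{5}$$
where $s$ is now drawn from $(0,t)$ with density proportional to $e^{M(s)}$.

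Let $r_1>r_2>\cdots$ be the right ends of the records before $r_0=t$. Put
$$U_j=(r_{j-1}-r_j)/Z(r_{j-1}-).$$
This is the share of $(r_j,r_{j-1})$ in $(0,r_{j-1})$ under the measure $e^{M(s)}ds$.

In the Poisson realization of $Z$, record $j$ is the point $(y_j,r_j)$ with the largest $y$ among those with $r<r_{j-1}$. Given $y_j$ and the records $1,\dots,j-1$, the value $r_j$ is uniform on $(y_j,r_{j-1})$. Also $U_j=(r_{j-1}-r_j)/(r_{j-1}-y_j)$. So, if we continue with fresh uniform variables when the records run out, the $U_j$ are independent, uniform on $(0,1)$, and independent of $Z(t)$.

Now trace $Q(s)$ and $Q(t)$ backwards. The packing $Q(t)$ contains record 1. With probability $U_1$ so does $Q(s)$, and then $(k,k')=(1,0)$. Otherwise, each of the two packings contains record $j\ge2$ with probability $U_j$, independently, until they first share a record. From there on they agree. Averaged over $U_j$, record $j$ goes to both with probability $1/3$, to neither with probability $1/3$, and to a specified one alone with probability $1/6$.

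With an unlimited supply of records the pair $(k,k')$ is thus independent of $Z(t)$ and $\tilde Z$, and
$$\mathbb E\,x^ky^{k'}=\frac x2+\frac{xy}{4-x-y}.$$
Differentiation gives
$$\mathbb E(k+k')=2,\qquad \mathbb Ek(k-1)=\mathbb Ek'(k'-1)=\tfrac34,\qquad \mathbb Ekk'=\tfrac54.$$
The true pair is dominated by this one, and equals it with probability tending to 1 as $t\to\infty$. Finally, as $t$ and $L-t$ tend to infinity, (3) gives
$$\mathbb E\big[Z(t)e^{-Z(t)\tilde Z}\big]\to\int_0^\infty\!\!\int_0^\infty z^2\tilde z\,e^{-(z+\tilde z)^2/2}\,dz\,d\tilde z=\frac\nu2 .$$
For the three weights $f$, the integrand of (5) is bounded, and it converges to $\frac\nu2\mathbb Ef(k,k')$ by the Cauchy–Schwarz inequality. The claims follow. $\square$

### 3.3. Trees and cycles

Suppose that every bid lies inside one of several disjoint intervals, called *places*. The *graph* of the auction has the places and the bidders as nodes. Each bid is an edge from its place to its owner. A *link* is a pair of distinct bids with the same owner.

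**Lemma 1.** If the graph is a forest, every feasible $x$ is a convex combination of packings.

*Proof.* The constraints at a single node describe an integral polytope, since interval matrices are totally unimodular. So the restriction of $x$ to a node is the mean of a random feasible 0–1 pattern. Root each tree and draw these patterns from the root down, each conditioned on the value already drawn for its parent edge. The result is a random packing with mean $x$. $\square$

Now let the graph be connected with exactly one cycle. Let $b_1,\dots,b_{2k}$ be the bids on the cycle, with node $j$ between $b_j$ and $b_{j+1}$ (indices modulo $2k$). For $\xi,\xi'\in\{0,1\}$, let $g_j(\xi,\xi')$ be the best value of the bids in the trees hanging at node $j$ when $x_{b_j}=\xi$ and $x_{b_{j+1}}=\xi'$. It is $-\infty$ if this is infeasible.

Node $j$ has type $+$ if $g_j(0,0)+g_j(1,1)>g_j(1,0)+g_j(0,1)$, and type $-$ if the reverse strict inequality holds. Its *crease* is the diagonal $\xi=\xi'$ for type $+$, and the diagonal $\xi+\xi'=1$ for type $-$. Let $T_j$ be the set of $(u,u')$ for which both ends of the crease maximize $g_j(\xi,\xi')+u\xi+u'\xi'$. It is a segment or ray with direction $(1,-1)$ for type $+$ and $(1,1)$ for type $-$. Since $g_j$ is nonincreasing, $T_j$ lies in the nonnegative quadrant. Put
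$$t_j^\pm=\int_{T_j}e^{-u-u'}du$$
if the node has type $\pm$, and $t_j^\pm=0$ otherwise.

**Lemma 2.** Fix the prices off the cycle, and give the cycle bids independent exponential prices. The probability that the auction is not tight is
$$\prod_{j=1}^{2k}(t_j^-+t_j^+)-\prod_{j=1}^{2k}(t_j^--t_j^+).$$

*Proof.* Apply the argument of Lemma 1 at each node of the cycle. The relaxation reduces to maximizing $\sum v_jx_j+\sum\bar g_j(x_j,x_{j+1})$, where $\bar g_j$ is the concave envelope of $g_j$. This envelope is affine on either side of the crease, and affine throughout if the node has no type. The maximizer is almost surely unique, and the auction is tight exactly when it is integral.

Suppose it is fractional. A crease equation that holds at $x$ joins two fractional or two integral coordinates. The fractional coordinates can therefore be moved in two opposite directions while preserving all these equations, unless all $2k$ equations hold and an odd number of nodes have type $+$. The objective would be affine along such a move, contradicting uniqueness. So the number of nodes of type $+$ is odd and $x\equiv1/2$.

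For such types, $x\equiv1/2$ is optimal exactly when $v_j=u_j+u'_{j-1}$ for all $j$, with $(u_j,u_j')\in T_j$. This is the sum rule for supergradients. The affine map $(u_j)\mapsto(v_j)$ has determinant 2. So the probability is twice the product of the integrals over the $T_j$. The stated expression equals this when the number of nodes of type $+$ is odd and all nodes have a type, and it vanishes otherwise. $\square$

### 3.4. Cutting the scale into blocks

In a random auction almost any point is covered by many bids, so the places have to be constructed. A finite set of *cuts* divides the scale into *blocks*. A bid is *internal* if it covers no cut. Let $G$ be the graph of the internal bids, with the blocks as places.

A *lasso* is a sequence of distinct blocks in which consecutive blocks are joined by links of internal bids, and whose final part runs once around a cycle of $G$. In a component of $G$ with a cycle, a lasso ending in that cycle starts at every block.

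**Theorem 3.** Let the prices have any fixed distribution on $(0,\infty)$ with $\Pr(v>y)\le Ce^{-cy}$. There is $\beta_0>0$ such that, for $\beta\le\beta_0$ and all large $L$, cuts can be chosen with the following properties.

(a) The interval of every non-internal bid $b$ contains disjoint internal bids of total price greater than $v_b$, none of whose owners has another internal bid.

(b) There is an event $\Omega$, with $\Pr(\Omega^c)\le CL2^{-L^{1/10}}$, such that for every $r\ge1$ and every point $y$,
$$\Pr(\Omega,\text{ a lasso of at least $r$ blocks starts at a block containing }y)\le C2^{-r}/n,$$
$$\Pr(\Omega,\text{ there is a lasso of at least $r$ blocks})\le C\beta2^{-r}.$$

*Proof.* We keep the notation $M(s,t)$ for the optimum without bidder constraints. Multiply all prices by a constant so that $\mathbb EM(0,1)>1$. By superadditivity, $\liminf M(0,t)/t>1$ almost surely for the Poisson process on the whole line.

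*Step 1: bad cells.* Divide the scale into *cells* of equal length $h\in[h_0,2h_0]$, where $h_0$ is a large constant. A cell is *good* if

- each of its outer thirds contains disjoint bids of total price at least $h/3$, and
- its middle third contains a point $z$ such that every bid $(s,t)$ inside the cell that covers $z$ has price below $M(s,z)+M(z,t)$.

The first condition has probability tending to 1 as $h\to\infty$. For the second, work on the whole line and condition on the bids not covering 0. The number of bids violating the inequality at $z=0$ is Poisson with mean at most
$$C\int_{-\infty}^0 e^{-cM(s,0)}ds\int_0^\infty e^{-cM(0,t)}dt<\infty.$$
So there is no violation with positive probability. By ergodicity, a long interval contains a suitable $z$ with probability tending to 1. Let $z_j$ be such a point if cell $j$ is good, and its midpoint otherwise.

A bid is *large* if its length is at least $h/3$ and its price is at least one ninth of its length. A run of $k$ consecutive cells is *irregular* if one of the following holds:

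- it contains more than $(kh)^2$ bids;
- it is the set of cells met by a large bid;
- it is a single cell that is not good.

The first event has probability at most $(e/4)^{(kh)^2/2}$, and the second at most $Ch^2e^{-ckh}$. So a run is irregular with probability at most $\epsilon^k$, where $\epsilon\to0$ as $h_0\to\infty$. These events ignore owners and are independent for disjoint runs.

A cell is *bad* if it lies in an irregular run. Suppose all cells of a set $S$ are bad. A minimal cover of $S$ by irregular runs splits into two families of disjoint runs, and one of them has at least $|S|/2$ cells. Hence, for large $h_0$,
$$\Pr(\text{all cells of $S$ are bad})\le\epsilon^{|S|/4}\exp\Big(|S|\sum_kk\epsilon^{k/2}\Big)\le2^{-99|S|}.\tag{6}$$
Fix such an $h_0$, and choose $\beta_0$ with $16(2h_0)^4\beta_0\le2^{-99}$.

*Step 2: the cuts.* Initially all cells are *open*. At every stage the cuts are the points $z_j$ of the open cells. To *mark* cell $j$ is to close the two nearest open cells with index at most $j$ and the two nearest with index greater than $j$, as far as they exist. This merges at most five blocks into one, which contains cell $j$.

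First mark the bad cells, one at a time. Then, as long as possible, mark an unmarked cell that contains a bid whose owner has another internal bid. Call this cell *spoiled*, record the link, and call the other bid the *partner*. Both bids are internal from then on.

To prove (a), let $b$ cover a final cut $z_j$. Cell $j$ is unmarked. If $b$ lies inside cell $j$, use the second property of good cells.

Otherwise $b$ contains an outer third of cell $j$, and it is not large because cell $j$ is not bad. Suppose $b$ contains $f$ further whole cells. Each marked one among them closed two cells between itself (inclusive) and cell $j$, so at least $f/2$ of them are unmarked. Using outer thirds of unmarked cells, we find disjoint internal bids inside $I_b$ of total price at least
$$\frac h3\Big(1+\frac f2\Big)\ge\frac{(f+3)h}9\ge\frac{|I_b|}9>v_b .$$
In both cases the bids used lie in unmarked cells, so their owners have no other internal bid.

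*Step 3: certificates.* The *size* of a block is one more than its number of closed cells. Sizes add when blocks merge. The *closure* of a family of blocks is obtained by repeatedly adding the block containing the partner of any spoiled cell in the family. Put $K=L^{1/10}$.

Consider the closure of a single block at any stage, or of an initial part of a lasso at the final stage. Suppose it has $r$ blocks of total size $m\le7K$. A block of size $k$ has $k$ *ports*: its $k-1$ closed cells and one general port. Recorded links leave through their spoiled cells. Links of the lasso, including the closing link if the whole lasso is taken, leave through general ports. No port is used twice.

Breadth-first search from the first block orders the blocks as $B_1,\dots,B_r$ and selects $r-1$ links that form a spanning tree on them. View all the links as edges of a graph on the bids, and extend the selected ones to a maximal forest $F$. Let $S$ be the set of bad marked cells in these blocks.

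Every spoiled cell contains an end of a link of $F$, so there are at most $2|F|$ spoiled cells. Each mark closes at most four cells, and $r\le|F|+1$. Thus
$$m\le1+4|S|+9|F|,\qquad|F|\le m.\tag{7}$$

If $F\ne\emptyset$, all bad cells have already been marked. Since $m\le7K<L/h$, each block has an open cell at one end, and that cell is not bad. So a block of size $k$ contains at most $4h^2k^2$ bids. A spoiled cell is not bad either, and contains at most $h^2$ bids.

For a whole lasso we have $|F|\ge r$. Indeed, suppose $|F|=r-1$. Form the bipartite graph between the blocks and the nontrivial components of $F$, with the bids in these components as edges. It is connected and has one edge fewer than nodes, so it is a tree. But the two bids of each link on the cycle of the lasso lie in one component of $F$, so this graph has a cycle.

Call a *certificate of size $m$* any configuration of the kind just described. It consists of disjoint intervals $B_1,\dots,B_r$ with ends among $0$, $L$ and the $z_j$, a set $S$ of bad cells in them, and a forest $F$ of links. We require the spanning tree through ports, the inequalities (7), and, if $F\neq\emptyset$, the bounds on the numbers of bids in the $B_i$ and in the cells used as ports.

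*Step 4: counting.* Fix a cell that $B_1$ has to meet, and let $f=|F|-r+1$. There are at most $2^m$ choices for each of the following five data:

- the sizes $k_1,\dots,k_r$;
- the ports used by the spanning tree, which determine its shape;
- the positions of $S$ within the blocks;
- the position of $B_1$;
- the number $f$.

Each further block has at most $L$ positions. Now condition on intervals and prices. The tree links can be chosen in at most $(16h^4)^{r-1}\prod k_i^4\le(16h^4)^{r-1}16^m$ ways, and each other link in at most $16h^4m^4$ ways. Since $F$ is a forest, the owners agree along it with probability $n^{-|F|}$.

By (6), the probability that a certificate of size $m$ exists is therefore at most
$$2^{9m}\max\ 2^{-99|S|}\,(16h^4\beta)^{r-1}\,(16h^4m^4/n)^f,$$
with the maximum over values that satisfy (7). For large $L$ we have $m^4\le L$, so both brackets are at most $2^{-99}$. As $|S|+|F|\ge(m-1)/9$, the bound is at most $C4^{-m}$. If we require $f\ge1$ and keep one factor of the last bracket, it is at most $Cm^44^{-m}/n$.

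Let $\Omega$ be the event that no certificate has size in $(K,7K]$. Then $\Pr(\Omega^c)\le CL2^{-K}$. One marking multiplies the largest size of the closure of a block by at most 7. This is because a new closure is covered by the old closures of the block itself, of the five merged blocks, and of the partner's block. So on $\Omega$ the closure of every block has size at most $K$.

Adding the blocks of a lasso one at a time now increases its closure by at most $K$ per step. So on $\Omega$ the closure of every lasso also has size at most $K$. It yields a certificate with $f\ge1$ whose size is at least the number of blocks of the lasso. Summing $Cm^44^{-m}/n$ over $m$, and then over the cells, proves (b). $\square$

Call a set of bids a *subauction* if with every bid $b$ it contains all bids whose intervals lie in $I_b$. In a subauction, every optimal $x$ vanishes on non-internal bids. To see this, move the weight of each non-internal bid to each of the bids provided by (a). The constraints (1) are preserved. A bidder who gains weight now has weight on a single bid, so (2) is preserved too. The value increases strictly if any weight is moved.

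Consequently:

$(\ast)$ *A subauction is tight if and only if its restriction to each component of $G$ is tight.*

By Lemma 1, only components with cycles matter.

**Corollary 1.** For prices as in Theorem 3, if $n\to\infty$ and $N=o(n^2)$, the auction is tight with probability tending to 1.

*Proof.* If $N$ is bounded, there is no link with probability tending to 1. If $N\to\infty$, the failure probability is at most $C\beta+\Pr(\Omega^c)$. Every sequence has a subsequence of one of these two kinds. $\square$

### 3.5. The case of few bids

Divide the scale into *segments* of equal length $\ell\ge1$. Let $A_\ell$ be the subauction of the bids that lie inside a segment, and let $H$ be its graph with the segments as places. By Theorem 3, the following event has probability at least $1-C\beta/\ell-\Pr(\Omega^c)$:

$(\ast\ast)$ *In every component of $G$ with a cycle, each block lies inside a segment.*

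On this event, by $(\ast)$, the auction is tight if and only if $A_\ell$ is.

**Theorem 4.** For exponential prices, if $N\to\infty$ and $N=o(n^2)$, then
$$1-p(n,N)\sim\frac{3\sqrt{\pi N}}{16\,n}.$$

*Proof.* Take $\ell=L/\lceil L\beta^{1/10}\rceil$ and $\delta=\beta\ell^3$. Then $\ell\to\infty$ and $\delta^2=o(\beta)$. If $\ell=L$, the auction equals $A_\ell$. Otherwise $\beta>L^{-10}$, so $\Pr(\Omega^c)=o(\beta)$. In both cases replacing the auction by $A_\ell$ changes the probability by $o(\beta)$.

The number of edges of $H$ between a given segment and a given bidder is Poisson with mean $\ell^2/(2n)$. So the expected number of cycles with $k$ segments is at most $\delta^k$. A cycle with one segment is a link inside that segment. The same count gives $O(\delta^2)$ for the expected number of pairs of such links, and for the expected number of such links whose segment meets a second link.

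Call a link $\{b,b'\}$ inside a segment *critical* if the bids of that segment are not tight under (1) and the single extra constraint $x_b+x_{b'}\le1$. By the preceding estimates and Lemma 1, the probability that $A_\ell$ is not tight equals the expected number of critical links, up to $O(\delta^2)$.

Apply Lemma 2 with $k=1$. The bidder has $t^+=0$ and $t^-=\int_0^\infty e^{-2u}du=1/2$. So the link is critical with probability $t^+$, taken at the segment. Averaged over the other prices, $t^+$ is the sum of $\tau(P,P')$ over the ties with $b$ and $b'$ on the same side. A given pair of bids is a link with probability $1/n$. The expected number of critical links is thus
$$\frac L\ell\cdot\frac{D^+(\ell)}{2n}\sim\frac38\nu\beta=\frac{3\sqrt{\pi N}}{16\,n}.\qquad\square$$

### 3.6. The case of quadratically many bids

When $N$ is of order $n^2$, a positive fraction of the bidders win, and cycles of every length contribute.

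**Theorem 5.** There is $\alpha_0>0$ with the following property. Let prices be exponential, and let $n\to\infty$ with $N/n^2\to\alpha\in(0,\alpha_0)$. Define $\kappa>0$ by $\kappa(1-e^{-\kappa})=\pi\alpha/4$, and put $q=1-\kappa/(e^\kappa-1)$. Then
$$p(n,N)\to\sqrt{\frac{1-2q}{1-q/2}}.$$

*Proof.* Choose $\alpha_0$ so that $\sqrt{2\alpha}<\beta_0$ and $q<1/2$ for $\alpha<\alpha_0$. We write $\beta$ also for its limit $\sqrt{2\alpha}$. Fix an integer $R\ge1$, and use segments whose length tends to a fixed $\ell>1$.

*Step 1: reduction to short cycles.* For a cycle $\Gamma$ of $H$ with at most $R$ segments, let $A(\Gamma)$ be the subauction of all bids inside segments that are at most $R$ links away from a segment of $\Gamma$. The expected number of connected subgraphs of $H$ of bounded size with more edges than nodes is $O(1/n)$. So with probability tending to 1, each $A(\Gamma)$ has $\Gamma$ as its only cycle.

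Assume this, assume $(\ast\ast)$, and assume that no lasso has $R$ or more blocks. These assumptions fail with probability at most $C(1/\ell+2^{-R})+o(1)$. We claim that the auction is then tight if and only if every $A(\Gamma)$ is tight.

A cycle of $G$ gives a closed trail in $H$, and this trail contains a cycle $\Gamma$ with at most $R$ segments. For any such $\Gamma$, the whole component of the original cycle lies in $A(\Gamma)$, because lassos are short. So by $(\ast)$, if the auction is not tight, some $A(\Gamma)$ is not tight.

Conversely, suppose $A(\Gamma)$ is not tight. Its restriction to some component of $G$ is then not tight, and so contains a cycle of $G$. The corresponding trail must contain $\Gamma$, the only cycle of $A(\Gamma)$. Hence the whole component lies in $A(\Gamma)$, and the auction is not tight.

*Step 2: a Poisson limit.* Let $Y$ count the cycles $\Gamma$ with at most $R$ segments for which $A(\Gamma)$ has a single cycle and is not tight. By the Mecke formula, the $j$th factorial moment of $Y$ is an integral over $j$-tuples of distinct cycles added to the process. Tuples in which two cycles share a node contribute $O(1/n)$.

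For disjoint cycles, explore $H$ from them to a distance of $R$ links. The number of nodes found is bounded in probability, so with probability tending to 1 no node is found twice. The explored parts therefore converge in total variation to independent branching structures of the following form:

- A segment has further bids with intensity $e^{-v}\,ds\,dt\,dv$, each with a new owner.
- A bidder has further bids with intensity $(\beta/\ell)e^{-v}\,ds\,dt\,dv$, each in a new segment.

Here $0<s<t<\ell$. The factorial moments of $Y$ thus converge to the powers of a number $\mu_{\ell,R}$, and $\Pr(Y=0)\to\exp(-\mu_{\ell,R})$.

*Step 3: the hanging trees.* We eliminate these trees by dynamic programming from the leaves. A bidder passes up an outside option $X\ge0$, the best gain available from its further bids. This reduces the price $v$ of the bid above it to $v-X$. A segment passes up the threshold $\varphi$ of the bid above it, computed with the reduced prices of its further bids. That bid then offers its owner the gain $v-\varphi$.

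In both cases the quantity subtracted is independent of $v$. By memorylessness, the positive reduced prices in a segment are again exponential, and the intensity of intervals is multiplied by $\lambda=\mathbb Ee^{-X}$. After rescaling, this is the model of section 3.2 on a scale of length $\ell\sqrt\lambda$.

Likewise, the positive gains $y$ of a bidder form a Poisson process of intensity $\kappa' e^{-y}dy$, where $\kappa'=(\beta/\ell)\iint\mathbb Ee^{-\varphi}ds\,dt$. So $\Pr(X\le y)=\exp(-\kappa'e^{-y})$ for $y\ge0$, and
$$\mathbb Ee^{-X}=\frac{1-e^{-\kappa'}}{\kappa'},\qquad \frac12\mathbb Ee^{-2X}=\psi(\kappa'):=\frac{1-e^{-\kappa'}-\kappa'e^{-\kappa'}}{\kappa'^2}.$$
Counting levels from the leaves, we obtain
$$\lambda_0=1,\qquad\kappa_r=\frac{\beta\,W(\ell\sqrt{\lambda_r})}{\ell\lambda_r},\qquad\lambda_{r+1}=\frac{1-e^{-\kappa_r}}{\kappa_r}.\tag{8}$$
The segments on the cycle have parameter $\lambda_R$, and the bidders on it have parameter $\kappa_{R-1}$.

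*Step 4: the cycle.* A bidder on the cycle has type $-$, with $T=\{(u,u):u\ge X\}$. So $\mathbb Et^-=\psi(\kappa_{R-1})$.

For a segment on the cycle, integrate $\mathbb Et^\pm$ over the intervals of its two cycle bids. By the definition of $\tau$ and the Mecke formula, the result is $\lambda_R^{-2}D^\pm(\ell\sqrt{\lambda_R})$.

There are asymptotically $(nL/\ell)^k$ ordered choices of $k$ segments and $k$ bidders. Each of the $2k$ cycle bids has intensity $1/n$, and each cycle is described in $2k$ ways. The hanging trees are independent, so Lemma 2 gives
$$\mu_{\ell,R}=\sum_{k=1}^R\frac{(\rho^-+\rho^+)^k-(\rho^--\rho^+)^k}{2k},\qquad\rho^\pm=\frac{\beta D^\pm(\ell\sqrt{\lambda_R})}{\ell\lambda_R^2}\,\psi(\kappa_{R-1}).$$

Let $\ell\to\infty$. By Theorem 2, the middle equation of (8) becomes $\kappa_r=\beta\nu/\sqrt{\lambda_r}$. The map $\lambda_r\mapsto\lambda_{r+1}$ is then increasing and takes values below 1. It has a unique positive fixed point $\lambda$, given by $\kappa(1-e^{-\kappa})=\beta^2\nu^2=\pi\alpha/4$. Hence $\lambda_r$ decreases to $\lambda$, and $\kappa_r\to\kappa$.

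Now let $R\to\infty$. Since
$$\beta\nu\lambda^{-3/2}\psi(\kappa)=\kappa\psi(\kappa)/\lambda=q,$$
we get $\rho^+\to\frac34q$ and $\rho^-\to\frac54q$. As $2q<1$,
$$\mu_{\ell,R}\to\sum_{k\ge1}\frac{(2q)^k-(q/2)^k}{2k}=\frac12\log\frac{1-q/2}{1-2q}.$$
The error from Step 1 vanishes in the same limit. $\square$

### 3.7. The case of many bids

It remains to show that tightness does not return with high probability when there are still more bids. Here the decomposition is not available, and we use a local obstruction.

**Theorem 6.** Let prices be exponential. For every $\varepsilon>0$ there is $c>0$ such that $p(n,N)\le1-c$ for all large $n$ and all $N\ge\varepsilon n^2$.

*Proof.* Constants may depend on $\varepsilon$. Rescale the scale to $[0,n]$ and divide it into unit cells. Each bidder then has bids with intensity $(\theta/n)e^{-v}ds\,dt\,dv$, where $\theta=2N/n^2$. Put $a=\max(0,\log\theta)$, so that $c\le\theta e^{-a}\le1$.

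Consider the optimal packing for a fixed set of $n'\in\{n-2,n-1,n\}$ bidders. Let $v_i$ be the price of the accepted bid of bidder $i$, or 0 if there is none.

*Step 1: prices of winners.* Accepted intervals have total length at most $n$. So for $y\ge0$ and $\eta>0$,
$$\sum_i(v_i-a-y)^+\le\eta n+\sum_b(v_b-\eta|I_b|-a-y)^+ .$$
The last sum has mean at most $ne^{-y}/\eta$. With $\eta=e^{-y/2}$ we get
$$\mathbb E\sum_i(v_i-a-y)^+\le2ne^{-y/2}.\tag{9}$$

For a lower bound, let the bidders in turn take their best bid inside a cell that is still unused. With $r$ cells unused, the expected price is at least $\log(\theta r/2n)$. It is also at least $c$ if $r\ge n/2$. Hence
$$\mathbb E\sum_i v_i\ge\max(n'a-Cn,\ cn)\ge cn(a+1).$$
Together with (9) for $y=0$, this gives $\mathbb E\sum_i(a-v_i)^+\le Cn$. Together with (9) for a large constant $y$, it shows that the expected number of winners is at least $cn$.

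*Step 2: gaps.* For a bid $b$ in a packing, let $g_b$ be the length of the free gap immediately to its left. Give the packing the weight
$$\prod_b e^{-2(a-v_b)^+}\max(1,g_b^{-1/2}).$$
We bound the expected total weight of packings with $k$ bids. There are at most $n^k$ choices of owners. Each price integrates to at most $2e^{-a}$. The condition that gaps and lengths sum to at most $n$ is bounded by the factor $\exp(n-\sum g_b-\sum|I_b|)$, after which each gap integrates to at most 3 and each length to 1. The total is at most $e^n6^k$.

Since $k\le n$, Jensen's inequality bounds the expected logarithm of the weight of the optimal packing by $Cn$. With Step 1 this gives $\mathbb E\sum_b\log^+(1/g_b)\le Cn$. So for a small constant $\delta$, with $1/\delta$ an integer, the expected number of gaps of length at least $2\delta$ is at least $cn$.

Divide the cells into *slots* of length $\delta$. There are at most $n$ winners. Hence for some constant $c_1>0$, with probability at least $c_1$, the optimal packing leaves at least $c_1n$ slots free.

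*Step 3: an obstruction.* Fix bidders $i\ne j$. Let $V$, $V_i$, $V_j$, $V_{ij}$ be the optimal packing values with the indicated bidders removed. Each of $V-V_i$, $V_i-V_{ij}$ and $V_j-V_{ij}$ is at most the price of one bidder's accepted bid in an auction covered by (9). By (9) and symmetry, there is $u=a+O(1)$, $u\geq a$, such that all three are at most $u$ except with probability $c_1/2$. So with probability at least $c_1/2$ they are all at most $u$, and the packing for $V_{ij}$ leaves $c_1n$ slots free.

On this event choose two free slots in different cells, and add four bids:

- in the first slot, a bid of $j$ and two disjoint bids of $i$ inside it, all with prices in $[u+5,u+6]$;
- in the second slot, a bid of $j$ with price in $[u,u+1]$.

A packing uses at most two new bids, and if it uses two, one of them is the bid in the second slot. Packings with zero, one and two new bids thus have value at most $V_{ij}+2u$, $V_{ij}+2u+6$ and $V_{ij}+2u+7$, respectively. On the other hand, adding weight $1/2$ on each new bid to the packing for $V_{ij}$ is feasible, with value at least $V_{ij}+2u+7.5$. The enlarged auction is not tight.

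*Step 4: second moment.* Let $Y$ count the quadruples of bids with prices at least $a$ of the following pattern. Two bids of some bidder $i$ and one bid of some $j\ne i$ lie inside one cell, and another bid of $j$ lies inside a different cell. By Step 3 and the Mecke formula,
$$\mathbb E[Y;\text{ not tight}]\ge c\,n^2\cdot n^2\cdot(\theta e^{-a}/n)^4\ge c .$$

The variable $Y$ counts copies of a fixed connected graph with a cycle in a random multigraph on $n$ cells and $n$ bidders. The edge multiplicities are independent Poisson variables of mean at most $1/(2n)$. Any union of two copies has at least as many edges as nodes, so $\mathbb EY^2\le C$. The Cauchy–Schwarz inequality now gives $\Pr(\text{not tight})\ge c$. $\square$

Corollary 1 and Theorem 6 together determine the threshold.

**Corollary 2.** For exponential prices and $n\to\infty$, we have $p(n,N)\to1$ if and only if $N=o(n^2)$.

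## 4. Comparison with computation

The expression in Theorem 4 is about $0.332\sqrt N/n$. Summed over the twelve interval instances in table 1 of [11], it gives 2.7. The table reports a nonzero number of nodes for three instances. These are the three with ten bidders, for which $N/n^2$ equals $0.5$, $1$ and $1.5$.

This is only a plausibility check. The instances are small, their scale is discrete, and [11] does not specify how they were generated.

## 5. Conclusions

For uniformly random intervals and owners and exponential prices, linear programming solves the auction with probability tending to 1 exactly when the number of bids is $o(n^2)$. We have found the asymptotic failure probability in this range for $N\to\infty$, and the limiting probability of success when $N/n^2$ tends to a small constant.

Two questions remain open. The formula of Theorem 5 vanishes when $e^\kappa=1+2\kappa$, that is, at $N/n^2\approx1.144$. We have proved it only for small $N/n^2$, and it may cease to hold before that point. We also do not know whether $p(n,N)$ tends to 0 when $N/n^2$ is large, since Theorem 6 only keeps it away from 1.
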